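# At Most One Slow Mode: Quasi-Polynomial Mixing of Glauber Dynamics on the Even 2-d Torus from the Empty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Glauber dynamics for independent sets on the $n\times n$ torus, $n$ even, takes exponential time to mix when the fugacity $\lambda$ is large, because moving between the even and odd phases requires a fault line. We show that, up to quasi-polynomial factors, nothing else slows the chain down. For every fixed $\lambda>0$, all eigenvalues except the top two are at most $1-\exp(-(\log n)^{O(1)})$. As a result, the chain started from the empty set mixes in quasi-polynomial time at every fixed fugacity. So does the chain started anywhere, if its output is translated by one unit with probability $1/2$. On the same tori, the eigenvalue bound also holds for the Ising antiferromagnet in any uniform field and for the zero-field Ising ferromagnet, at every fixed positive temperature. For these models it gives quasi-polynomial mixing from uniformly random spins.

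## 1 Introduction

The hard-core model gives each independent set $I$ of a graph probability $\pi(I)=\lambda^{|I|}/Z$, and Glauber dynamics samples from $\pi$ by updating one site at a time. On the torus $(\mathbb Z/n)^2$, with $n$ even, this works well for small $\lambda$ and fails for large $\lambda$. Randall [12] traced the failure to topology. A typical configuration contains a cross of even sites or a cross of odd sites. To exchange one for the other, the chain must create *fault lines*, curves of vacant sites that wind around the torus, and these are exponentially unlikely. Blanca, Galvin, Randall and Tetali [3] proved slow mixing in this way for $\lambda>5.3646$. In the other direction, strong spatial mixing is known for $\lambda<2.538$ [14].

This bottleneck need not matter for sampling, since a translation exchanges its two sides. What matters is whether there are others. A chain started from the empty set breaks into even and odd domains, and it might conceivably be trapped among droplets, stripes or spirals. For the Ising model this is the phase ordering problem [4].

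The closest earlier results concern the Ising ferromagnet and choose the phase in advance. Lubetzky, Martinelli, Sly and Toninelli [10] proved quasi-polynomial mixing with plus boundary conditions. Gheissari and Sinclair [8] proved rapid mixing on the torus from a random ground state, and Gheissari and Sly [9] treated random starts with a strong bias. We know of no earlier quasi-polynomial bound at low temperature from an unbiased disordered start, in either model.

In this paper we show that, for every fixed $\lambda>0$, at most one nonconstant eigenfunction of Glauber dynamics has a relaxation time worse than quasi-polynomial. If it exists, it changes sign under a unit translation. A translation-invariant start does not excite it, so *the chain started from the empty set mixes in quasi-polynomial time at every fugacity*. The same proof covers the Ising models named above. The precise statements are Theorem 3.1 and Corollary 3.1.

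The proof does not need to locate a critical point. Either minority clusters in a pure phase have exponential tails, or crossing estimates give quasi-polynomial mixing outright. For this step we adapt arguments of Duminil-Copin and Tassion [5] and of Lubetzky and Sly [11].

The new work is in the first case, and has three parts.

First, an isolated fault line can be slid across the lattice a few sites at a time, at almost no cost. This is a dynamical counterpart of the shift in [12], and it recalls the use of translated interfaces in [1, 7]. It rules out long-lived droplets in the plane: such a droplet would wander, and monotonicity forbids this.

Second, a droplet on the torus may spiral around many times, but it can be transplanted to the plane. The transplant uses the cluster exchange of van den Berg [2] and Sheffield [13].

Third, once droplets are excluded, non-contractible fault lines can be slid until they meet. They then form a droplet.

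We fall short of a polynomial bound, which we expect to be true, and we have not optimized the powers of $\log n$. Our results are for the torus, not for free boundary conditions.

## 2 Glauber dynamics on the 2-dimensional grid

Fix $\lambda>0$ and $0\le b<1$. Give a set $I$ of occupied sites the weight
$$w(I)=\lambda^{|I|}b^{e(I)},$$
where $e(I)$ is the number of edges inside $I$ and $0^0=1$. Call $I$ *legal* if $w(I)>0$. The case $b=0$ is the hard-core model, and $b>0$ is the Ising antiferromagnet in a field.

Write $\sigma_v=+$ if $v$ is even and occupied, or odd and vacant, and $\sigma_v=-$ otherwise. When $b=e^{-4\beta}$ and $\lambda=e^{8\beta}$, these spins form the zero-field ferromagnet at inverse temperature $\beta$.

Let $\mu_U^\xi$ be the Gibbs distribution on a finite set $U$ with boundary condition $\xi$. We use the following standard facts (see [6, 7]).

- **Monotonicity.** The measure $\mu_U^\xi$ satisfies the FKG inequality and increases with $\xi$. As $U\uparrow\mathbb Z^2$, $\mu_U^+$ decreases to a limit $\mu^+$. Heat-bath updates can be coupled so as to preserve order.
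- **Symmetry.** Lattice automorphisms, acting on $I$, preserve weights. Those that exchange the two parities reverse all spins.
- **Finite energy.** Each site is vacant with conditional probability at least $1/(1+\lambda)$. Each legal filling of $U$ has probability at least $e^{-C|U|}$.

Here and below, $c$ and $C$ are positive constants depending only on $\lambda$ and $b$. Distances are in the sup norm, and $B(v,r)$ is the box of radius $r$ about $v$. A *$*$-path* may use diagonal steps. We write $\mu(f;A)$ for $\mu(f1_A)$.

Let $\mathcal E$ be the Dirichlet form of the chain that resamples each site at rate one. Let $D_rf(\sigma)$ be the maximum of $|f(\sigma)-f(\sigma')|$ over legal $\sigma'$ that differ from $\sigma$ only within one box of radius $20r$. Any filling of a box can be emptied one site at a time. So, on a region $V$, finite energy gives
$$\mu\big((D_rf)^2\big)\le |V|\,e^{Cr^2}\mathcal E(f).\tag{1}$$

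### 2.1 Patches and a dichotomy

**DEFINITION 2.1.** *Given configurations $\sigma$ and $\tau$, declare each edge* linked *independently with probability $1-b$. Consider the graph on $\{v:\sigma_v\ne\tau_v\}$ formed by the linked edges whose ends have the same spin in $\sigma$. Its components are the* patches *of $(\sigma,\tau)$.*

**LEMMA 2.1.** *Let $\mathcal C$ be a family of disjoint sets, on each of which $\sigma$ is constant and $\tau=-\sigma$. Exchanging $\sigma$ and $\tau$ on these sets does not change*
$$w(\sigma)\,w(\tau)\Pr(\text{every member of }\mathcal C\text{ is a patch}).$$
*Nor does it change the conditional law of the other patches.*

*Proof.* Site weights are only exchanged. So are the weights of edges inside one member, and of edges with an end where $\sigma=\tau$.

Consider any other edge that meets a member. If its ends have equal spins in $\sigma$, it has weight 1 in both configurations and must be unlinked. Otherwise it is doubly occupied in exactly one configuration. It therefore contributes $b$, both before and after the exchange. The other patches depend only on sites and edges that avoid $\mathcal C$. ∎

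Only sites and edges meeting $\mathcal C$ enter this computation. Hence $\sigma$ and $\tau$ may live on different graphs, provided those sites and edges correspond.

Now take independent samples $\sigma\sim\mu_U^\alpha$ and $\tau\sim\mu_U^{\alpha'}$, with $\alpha\ge\alpha'$. Call an edge *open* if it is linked and both its ends have $\sigma=+$ and $\tau=-$. Edges from $U$ to its boundary are included. If the boundary is split into parts $X$ and $Y$, then
$$\frac{Z(\alpha_X,\alpha'_Y)\,Z(\alpha'_X,\alpha_Y)}{Z(\alpha)\,Z(\alpha')}=\Pr(\text{no open path joins }X\text{ to }Y).\tag{2}$$
To see this, exchange the patches that meet $X$. For the pair in the numerator, no patch can meet both $X$ and $Y$, because the disagreements there have opposite signs.

The open edges are positively associated. Inside any box contained in $U$, they are dominated by the open edges of the *wired* pair on that box, for which $\alpha=+$ and $\alpha'=-$. The wired law is covariant under all lattice automorphisms. By finite energy, each edge fails to be open with probability at least $c$. A dual path is *closed* if it crosses no open edge.

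**DEFINITION 2.2.** *The model is* ordered *if, under $\mu^+$, each site is joined to distance $r$ by a $*$-path of minus spins with probability at most $Ce^{-cr}$.*

In that case the same bound holds under every $\mu_U^+$ with $U\subset\mathbb Z^2$, and with signs reversed under every $\mu_U^-$.

**LEMMA 2.2.** *Suppose the model is not ordered. Let $w\geq 2$ be even and let $a$ be a dual vertex. In the wired pair on the box of radius $5w$ about $a$, a closed dual path in the box joins $a$ to $a+(2w,0)$ with probability at least $w^{-C}$.*

*Proof.* We first record a *square bound*. Take a square of even side, with $+$ on two opposite sides and $-$ on the other two. Then a plus $*$-path joins the plus sides with probability at least $1/2$. Indeed, either this happens or a minus path joins the minus sides, and a quarter turn reverses the spins and preserves the measure.

Let $Q=[1,L]\times[1,w]$ with $L$ even. Let $z(L,w)$ be the partition function of $Q$ with $-$ below and $+$ on the other three sides, divided by the partition function with $+$ on all sides. Reflection in the vertical midline reverses spins. So by (2), $z(L,w)^2$ is the wired probability that no open path joins the bottom to another side. Put
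$$t_w=\liminf_{L\to\infty}-L^{-1}\log z(L,w)\ge0.$$

If $U\subset Q$ contains the bottom row, the corresponding ratio for $U$ is at most $z(L,w)$. This is because it equals $z(L,w)$ times the ratio of the probabilities, under the two boundary conditions, that $Q\setminus U$ is all plus. In particular $t_w$ is nonincreasing.

*Step 1: $t_w\to0$.* Fix $\varepsilon>0$. The model is not ordered, so there are arbitrarily large $r$ with the following property. Some site $v$ is joined, by a minus $*$-path in $B(v,r)$, to a specified site on the right side of that box with $\mu^+$-probability at least $e^{-\varepsilon r}/8r$.

For $w$ large, even translates and reflections of this event near the middle row of $Q$, and at distance at least $w$ from its ends, keep half of this probability. Chain them together by FKG, and require that no edge within distance $2w$ of the ends is open. This gives
$$z(L,w)^2\ge c_w\,(e^{-\varepsilon r}/16r)^{L/r}$$
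for some $c_w>0$. Hence $2t_w\le\varepsilon+r^{-1}\log 16r$.

*Step 2: $t_w\le Cw^{-1}\log w$.* Consider the strip $\mathbb Z\times[1,18k]$ with $+$ above and $-$ below. Its Gibbs measure is unique, so it has all the symmetries of the strip. Divide the square $[1,6k]\times[6k+1,12k]$ into left, middle and right thirds.

We claim that a plus $*$-path crosses the middle third horizontally with probability at least $1/8$. If this probability is below $1/2$, a minus path crosses the middle third vertically with probability at least $1/2$. By reflection in the midline of the strip, translation and FKG, both outer thirds then have vertical plus crossings with probability at least $1/4$. Condition on the outermost such crossings and apply the square bound. This proves the claim.

Fix the most likely endpoints of the crossing, reflect, and use FKG. A plus $*$-path then crosses $[1,L]\times[6k+1,12k]$ with probability at least $(2k)^{-C(L/k+1)}$. By monotonicity, the same holds in the finite rectangle with plus ends.

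Condition on the highest such crossing, and let $U$ be the region below it. The comparison preceding Step 1 gives
$$(2k)^{-C(L/k+1)}z(L,18k)\le z(L,12k).$$
So $t_{12k}\le t_{18k}+Ck^{-1}\log 2k$. Summing over geometrically growing scales and using Step 1 proves the bound.

*Step 3: passing to a finite box.* Place $\ell=\lfloor L/3w\rfloor$ disjoint blocks in $Q$, each made of three adjacent $w\times w$ squares. In the wired pair, let $E_j$ be the event that the middle square of block $j$ has no open crossing from the bottom boundary to the top boundary. Then $\Pr(\bigcap E_j)\ge z(L,w)^2$.

Let $G_j$ be the event that both outer squares of block $j$ have a vertical plus $*$-crossing in $\sigma$ and a vertical minus $*$-crossing in $\tau$. By the square bound,
$$\Pr\Big(\bigcap (E_j\cap G_j)\Big)\ge16^{-\ell}\Pr\Big(\bigcap E_j\Big).$$
Let $p$ be the probability of $E_j$ in the wired pair on block $j$ alone. Conditioning on the outermost crossings shows that $E_j\cap G_j$ has probability at most $p$, given everything outside block $j$. Hence $(16p)^\ell\ge z(L,w)^2$, and Step 2 gives $p\ge w^{-C}$.

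On $E_j$ a closed dual path crosses the middle square horizontally. Fix its most likely endpoints, reflect in the vertical line through the right endpoint, and apply FKG. ∎

### 2.2 Topological obstructions

For the rest of Section 2 the model is ordered.

Triangulate the lattice by adding the diagonals in direction $(1,1)$. A *cluster* is a monochromatic component of this triangulation. The edges of the dual hexagonal lattice that separate opposite spins form disjoint simple cycles, which we call *fault lines*. When $b=0$, every edge of $\mathbb Z^2$ crossed by a fault line has two vacant ends, as in [12]. The sites along either side of a fault line form a connected monochromatic set, called a *bank*. On the torus, a *droplet* is a cluster whose lifts to the plane are finite.

In this subsection $N$ is large, and $r$ and $R$ are fixed powers of $\log N$ with $r\ge\log^2N$ and $R\ge r^2$. The measure $\mu$ is the Gibbs distribution on an even torus, or on a box with plus boundary, of side between $N$ and $3N^3$.

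**DEFINITION 2.3.** *A* template *is a legal configuration $\zeta$; in a box we require it to be plus within distance $5r$ of the boundary. Let $\Omega(\zeta)$ be the set of legal $\sigma$ that agree with $\zeta$ on the banks of all fault lines of $\zeta$, and for which every component of $\{\sigma\ne\zeta\}$ in the triangulation has diameter at most $r$. Write $\|f\|_\zeta=\mu(f^2\mid\Omega(\zeta))^{1/2}$.*

The fault lines of $\sigma\in\Omega(\zeta)$ are those of $\zeta$, together with others of diameter at most $r+2$.

We will use the following estimate. For $v\in U\subset\mathbb Z^2$ and $U_0=U\cap B(v,r)$,
$$(1-Ce^{-cr})\,\mu_{U_0}^+(\sigma_v=+)\le\mu_U^+(\sigma_v=+)\le\mu_{U_0}^+(\sigma_v=+),\tag{3}$$
and these probabilities are at least $c$. The upper bound is monotonicity. For the lower bound, reveal the minus clusters that meet the complement of $B(v,r)$. They contain $v$ with probability at most $Ce^{-cr}$, and what remains unrevealed is a subset of $U_0$ with plus boundary.

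**LEMMA 2.3.**

1. *Uniformly over templates, $\log\mu(\Omega(\zeta))=\mathrm{const}+\sum_v\Psi_v(\zeta)+o(1)$. Here $|\Psi_v|\le C$, and $\Psi_v$ depends only on $\zeta$ in $B(v,r+3)$. It vanishes if $\zeta$ is constant there, and it is covariant under even translations.*
2. *If two templates $\zeta$ and $\zeta'$ agree outside a box of radius $10$, then*
$$\|f\|_{\zeta'}\ge(1-e^{-cr})\big(\|f\|_\zeta-\|D_rf\|_\zeta\big).$$

*Proof.* Let $S$ be a set containing all banks of $\zeta$, and let $v\notin S$. Condition on $\Omega(\zeta)$, on $\sigma=\zeta$ on $S$, and on the spins outside $B(v,3r)$. Reveal the components of $\{\sigma\neq\zeta\}$ that meet the outside of this box, together with their neighbors.

The unrevealed set contains $B(v,r)\setminus S$. Its part where $\zeta=+$ has plus boundary, and its part where $\zeta=-$ has minus boundary. Since the model is ordered, the remaining condition that components be small has probability $1-O(e^{-cr})$.

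By (3), the conditional probability that $\sigma_v=\zeta_v$ is therefore
$$(1+O(e^{-cr}))\,p(v,S,\zeta).\tag{4}$$
Here $p(v,S,\zeta)\ge c$ is the probability of the same event in $B(v,r)\setminus S$ with boundary condition $\zeta$.

For part 1, write $\mu(\Omega(\zeta))=\mu(\zeta)/\mu(\zeta\mid\Omega(\zeta))$. Expand the denominator by fixing the sites one at a time in a uniformly random order. Apply (4), take logarithms, and average over the order. This gives a sum of bounded local terms $\Phi_v$.

Away from the boundary, these terms are covariant under all translations of the occupied set. A unit translation exchanges the two constant templates, so $(\Phi_v+\Phi_{v+(1,0)})/2$ has the same value on both. Subtracting that value defines $\Psi_v$. Boundary terms do not depend on $\zeta$.

For part 2, let $B_1$ and $B_2$ be the concentric boxes of radii $12$ and $20r$. By (4) and Bayes' rule, further conditioning $\Omega(\zeta)$ on $\sigma=\zeta$ in $B_1$ changes the law of the spins outside $B_2$ by a pointwise factor $1+O(e^{-cr})$. The same holds for $\zeta'$. After this conditioning the two laws outside $B_1$ coincide.

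Let $g(\sigma)$ be the minimum of $|f|$ over legal refillings of $B_2$. Then
$$\|f\|_{\zeta'}\ge\|g\|_{\zeta'}\ge(1-e^{-cr})\|g\|_\zeta,$$
and $g\ge|f|-D_rf$. ∎

**DEFINITION 2.4.** *A template is* thin *if its fault lines have diameter greater than $10R$, distinct fault lines are more than $10r$ apart, and any two points of one fault line that are within distance $10r$ are joined by a subarc of diameter at most $R$.*

*A configuration has a* pinch *if its fault lines make two distinct excursions from some square of radius $12r$, each reaching distance $R/3$ from the center.*

If the fault lines of $\zeta$ all have diameter greater than $10R$ and $\zeta$ is not thin, then every $\sigma\in\Omega(\zeta)$ has a pinch.

**LEMMA 2.4.** *A legal configuration with a pinch can be changed within a box of radius $20r$ into a legal configuration that has*

1. *in the plane, two distinct fault lines of diameter greater than $R/4$;*
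2. *on the torus, a droplet of diameter greater than $R/4$.*

*Proof.* Let $B$ be the square and let $\alpha_1,\alpha_2$ be the excursions. We first choose a region $W$ bordered by one of them.

In the plane, let $W$ be the component of the complement of $B\cup\alpha_1$ that does not contain $\alpha_2$. On the torus, either $\alpha_1$ cuts off an open disk, or the complement of $B\cup\alpha_1$ is an annulus. In the second case $\alpha_2$ cuts this annulus into pieces, at least one of which is an open disk. Let $W$ be the disk obtained.

Let $s$ be the spin of a bank of the bordering excursion that lies in $W$. Set all sites within distance 2 of $B$ to $-s$, and vacate any outside site that now conflicts with them. Every change is from $s$ to $-s$.

A connected part of that bank, of diameter greater than $R/4$, survives. Its cluster can neither enter $B$ nor cross an excursion, so it lies in $W$. On the torus this cluster is a droplet. In the plane, the fault line along it is distinct from the one through the surviving long part of $\alpha_2$. ∎

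A *slide* translates one fault line of a thin template by $e=(2,0)$ or $e=(0,2)$ and leaves the others in place. The next lemma says that Glauber dynamics can perform slides cheaply.

**LEMMA 2.5.** *Let $\mathcal T$ be a set of thin templates. For each $\zeta\in\mathcal T$, let $\zeta^*$ be obtained by at most $N^2$ slides of one fault line in one direction, with every template along the way thin, including $\zeta^*$. Then*
$$\sum_{\zeta\in\mathcal T}\mu(f^2;\Omega(\zeta))\le C\sum_{\zeta\in\mathcal T}\mu(f^2;\Omega(\zeta^*))+e^{CR^2}\mu\big((D_rf)^2;\mathcal W\big).$$
*Here $\mathcal W$ is a union of sets $\Omega(\xi)$, where each $\xi$ differs from one of these thin templates only within distance $10$ of its moving fault line.*

*Proof.* Consider one slide, of the fault line $\gamma$ in a thin template $\xi$. List the edges of $\gamma$ in cyclic order. Call the first $k$ edges *early* and the rest *late*, and call the two ends of the early arc *joints*.

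Obtain $\xi_k$ from $\xi$ by reversing the spin at each site $u$ for which the early edges cross the straight lattice path from $u-e$ to $u$ an odd number of times. If $b=0$, then vacate every occupied site that has an occupied neighbor. These templates lead from $\xi$ to its slide, and consecutive ones agree outside a box of radius 10.

Take a box of radius $5r$ centered more than $2R$ from the joints. By thinness it meets at most one of three kinds of edges: early edges, late edges, and edges of other fault lines. On the concentric box of radius $4r$, the template $\xi_k$ equals $\xi(\cdot-e)$ if the first kind is met, and equals $\xi$ otherwise.

So $\sum_v\Psi_v$ changes by at most $CR^2$ during a slide, and it is exactly restored when the slide ends. By Lemma 2.3(1),
$$\mu(\Omega(\xi_k))\ge e^{-CR^2}\mu(\Omega(\zeta)),\qquad \mu(\Omega(\zeta^*))=(1+o(1))\,\mu(\Omega(\zeta)).$$

There are at most $N^C$ steps from $\zeta$ to $\zeta^*$. Lemma 2.3(2) therefore gives
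$$\|f\|_\zeta\le2\|f\|_{\zeta^*}+2\sum\|D_rf\|_{\xi_k},$$
where the sum is over all steps of all slides. Square this, apply Cauchy–Schwarz, multiply by $\mu(\Omega(\zeta))$, and sum over $\zeta$.

It remains to show that a given $\sigma$ lies in $\Omega(\xi_k)$ for at most $e^{CR^2}$ choices of $\zeta$ and of the step. Record $e$, $k$, the number of completed slides, and the joints. Within distance $4R$ of the joints, also record $\xi$, $\xi_k$ and the kind of each fault-line edge. There are at most $e^{CR^2}$ records.

Every small fault line of $\xi_k$ lies near a joint, and its large fault lines are those of $\sigma$. So $\sigma$ and the record determine $\xi_k$. Away from the joints, each connected stretch of fault line is either entirely shifted or entirely unshifted, and each shifted stretch ends in a recorded box. So $\xi$ and $\gamma$ are determined, and hence so is $\zeta$. ∎

### 2.3 Droplets in the plane

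**THEOREM 2.1.** *Suppose the model is ordered, let $N$ be large, and put $T=\exp(\log^{11}N)$. Run the continuous-time dynamics on $\Lambda_0=B(0,N)$, with plus boundary, from any legal start. With probability at least $1/2$, by time $2T$ it visits a configuration with no minus path of diameter greater than $\log^2N$.*

*Proof.* Let $r=\log^2N$, $R=\log^5N$, $\Lambda=B(0,N^3)$ and $\mu=\mu_\Lambda^+$. Let $\mathcal B$ be the event that $\Lambda_0$ contains a minus path of diameter greater than $r$.

Let $f(\xi)$ be the probability that the dynamics on $\Lambda$, started from $\xi$, is in $\mathcal B$ at an independent exponential time of mean $T$. Then $f$ is decreasing, $0\le f\le1$, and $|\mathcal Lf|\le1/T$, where $\mathcal L$ is the generator.

Let $\mathcal A$ be any decreasing event, and restrict the chain to $\mathcal A$ by rejecting moves that leave it. Only upward moves are rejected. Hence the restricted generator satisfies $\mathcal L_{\mathcal A}f\ge\mathcal Lf$, and the unrestricted chain dominates the restricted one. The restricted chain is reversible for $\mu(\cdot\mid\mathcal A)$, so
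$$\mathcal E_{\mathcal A}(f):=-\mu(f\mathcal L_{\mathcal A}f;\mathcal A)\le\mu(\mathcal A)/T,\qquad \mu(f;\mathcal A)\le\mu(\mathcal B\cap\mathcal A).\tag{5}$$

*Step 1: choosing a droplet.* For an even site $x$, let $\mathcal A_m(x)$ be the event that a minus circuit of the triangulation, lying outside $B(x,m)$, surrounds that box. This event is decreasing. Put $p(m)=\mu^+(\mathcal A_m(0))$, so that $\mu(\mathcal A_m(x))\le p(m)$.

By FKG, $p(m)\ge e^{-Cm}$. With $d=100r$, we can therefore fix $m\in[2N,4N]$ such that
$$p(m-d)\le e^{Cd}p(m).$$

We also have $\mu(\mathcal A_m(0))\ge p(m)/2$. To see this, reveal under $\mu^+$ the minus clusters that meet the complement of $\Lambda$. One of them surrounds the origin with probability at most $e^{-cN^3}$, and what remains is a subset of $\Lambda$ with plus boundary.

The event $\mathcal A_m(x)$ occurs exactly when some fault line $\gamma$ surrounds $B(x,m)$ and has a minus inner bank that avoids this box. Given $\gamma$, its inside has minus boundary and its outside has plus boundary. So a minority cluster of diameter greater than $s$ occurs on either side with conditional probability at most $N^Ce^{-cs}$.

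In particular $\gamma$ is unique with conditional probability $1-o(1)$, and so the probabilities of these $\gamma$ sum to at most $2p(m)$. The same statements hold with $m-d$ in place of $m$.

Take $x=0$, and let $\zeta_\gamma$ be the template whose only fault line is $\gamma$. Up to an event of probability $o(p(m))$, the event $\mathcal A_m(0)$ is the union of the sets $\Omega(\zeta_\gamma)$ with $\operatorname{diam}\gamma\le N^2$.

We may also discard the $\zeta_\gamma$ that are not thin. For these, Lemma 2.4 turns each $\sigma\in\Omega(\zeta_\gamma)$ into a configuration with two fault lines of diameter greater than $R/4$. The new configuration lies in $\mathcal A_{m-d}(0)$, since no plus path can cross $B(0,m)\setminus B(0,m-d)$. The discarded probability is thus at most
$$N^Ce^{Cr^2-cR}\,p(m-d)=o(p(m)).$$

*Step 2: moving it away.* Slide each remaining $\gamma$ a total of $N^2$ times by $e=(2,0)$, and put $x=N^2e$. The sets $\Omega(\zeta_\gamma^*)$ are disjoint subsets of $\mathcal A_m(x)$.

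A fault line around $x$ of diameter at most $N^2$ has $\Lambda_0$ on its outside. So Step 1 and (5) give
$$\mu(f^2;\mathcal A_m(x))\le\mu(\mathcal B\cap\mathcal A_m(x))=o(p(m)).$$

Consider a configuration of $\mathcal W$ that arises after $j$ completed slides. It lies in $\mathcal A_{m-d}(je)$, and it stays there after any change within one box of radius $20r$. The proof of (1), together with (5), therefore gives
$$\mu\big((D_rf)^2;\mathcal W\big)\le N^Ce^{Cr^2}p(m-d)/T.$$
Since $e^{CR^2}=o(T)$ for every constant $C$, Lemma 2.5 shows that $\mu(f\mid\mathcal A_m(0))=o(1)$.

*Step 3: filling it in.* Order the sites of $\Lambda_0$. Let $\mu_k$ be $\mu$ conditioned on $\mathcal A_m(0)$ and on the first $k$ sites being minus. This conditioning is again decreasing. Let $v$ be the next site and let $\chi=1\{\sigma_v=-\}$. Then
$$\mu_{k+1}(f)-\mu_k(f)=\operatorname{Cov}_{\mu_k}(f,\chi)/\mu_k(\chi).$$

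Inside the outermost minus circuit, $\mu_k$ is a Gibbs distribution with minus boundary. Hence $\mu_k(\chi)\ge c$.

Let a bar denote conditional expectation given the spins outside $B(v,2r)$. The event $\mathcal A_m(0)$ does not depend on the spins in this box. So (5) and finite energy give
$$\mu_k\big((f-\bar f)^2\big)\le e^{Cr^2}/T.$$
Revealing the plus clusters that enter the box from outside, and applying (3) with signs reversed, shows that $\bar\chi$ is within $e^{-cr}$ of a constant in $L^1(\mu_k)$.

Since $\operatorname{Cov}(f,\chi)=\operatorname{Cov}(f-\bar f,\chi)+\operatorname{Cov}(\bar f,\bar\chi)$, each increment is smaller than any power of $1/N$.

Summing over $k$, we find a legal $\xi$ that is minus on all of $\Lambda_0$ and has $f(\xi)=o(1)$. The chain in the statement dominates the chain on $\Lambda$ started from $\xi$. The exponential time exceeds $2T$ with probability $e^{-2}$, and the theorem follows. ∎

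## 3 Glauber dynamics on the 2-d torus

Let $n$ be even and large, and let $\pi$ be the Gibbs distribution on $(\mathbb Z/n)^2$. Let $P$ be the chain that resamples one uniformly chosen site at each step. Its Dirichlet form is $\mathcal E/n^2$, and its eigenvalues are
$$1=\kappa_0>\kappa_1\ge\kappa_2\ge\dots\ge0.$$
Let $\theta$ translate the occupied set by $(1,0)$.

We first dispose of the case in which there is no bottleneck at all.

**LEMMA 3.1.** *If the model is not ordered, then $\operatorname{Var}_\pi f\le\exp(C\log^3n)\,\mathcal E(f)$ for all $f$.*

*Proof.* Consider a region $J_1\times J_2$ with any boundary condition, where each factor is an interval or the whole cycle. Suppose $|J_1|\ge|J_2|$ and $|J_1|$ exceeds a large constant.

Let $X$ and $Y$ be the slabs over the first and last quarters of $J_1$, or over two opposite quarters if $J_1$ is the cycle. The rest of the region consists of one or two strips of thickness at least $|J_1|/5$. Let $Z(x,y)$ be its partition function, given configurations $x$ on $X$ and $y$ on $Y$. By (2),
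$$\frac{Z(x,-)\,Z(-,y)}{Z(x,y)\,Z(-,-)}=\Pr(\text{no open path joins }X\text{ to }Y).$$

Build a closed dual path along the midline of each strip, using Lemma 2.2 with steps proportional to the distance from the boundary of the strip. This takes $O(\log n)$ steps and $O(1)$ single dual edges. By FKG, the probability above is at least $q=\exp(-C\log^2n)$.

So the law of $(x,y)$ has density between $q$ and $1/q$ with respect to some product measure. Let $f_X$ and $f_Y$ be the conditional expectations of $f$ given $x$ and given $y$. Then $q^2\operatorname{Var}f_X\le\mathbb E(f_X-f_Y)^2$, and hence
$$\operatorname{Var}f\le3q^{-2}\big(\mathbb E\operatorname{Var}(f\mid x)+\mathbb E\operatorname{Var}(f\mid y)\big).$$
The two terms on the right concern regions of the same type, with $|J_1|$ reduced by a constant factor. After $O(\log n)$ rounds the regions have bounded size, and finite energy finishes the proof. ∎

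In the ordered case we exclude droplets first. A droplet on the torus need not fit in a box of side $n$, so Theorem 2.1 does not apply to it directly.

**LEMMA 3.2.** *Suppose the model is ordered and $\log^3n\le s\le\log^{27}n$. Let $\mathcal D_s$ be the event that some droplet has diameter greater than $s$. Then, for all $f$,*
$$\pi(f^2;\mathcal D_s)\le\exp(C\log^{12}n)\Big(e^{-cs}\pi(f^2)+e^{Cs^2}\mathcal E(f)\Big).$$

*Proof.* By symmetry it suffices to treat minus droplets. Let $N=2n^2$, take $\Lambda_0$ and $T$ from Theorem 2.1, and put $\mu=\mu_{\Lambda_0}^+$. Write
$$\Delta=e^{-cs}\pi(f^2)+\pi\big((D_sf)^2\big).$$
We regard configurations on the torus as periodic configurations in the plane. Call a set *large* if its diameter exceeds $s$. Call it *tame* if it lies in $\Lambda_0$ and neither meets nor neighbors its other translates under $n\mathbb Z^2$.

Take independent $\sigma\sim\pi$ and $\rho\sim\mu$, with independent links in the plane. Let $a(k)$ be the expectation of $f(\sigma)^2$ times the number of large tame patches of $(\sigma,\rho)$ that have $\sigma=-$ and at most $k$ sites.

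*The transplant.* Exchange $\sigma$ and $\rho$ on such a patch $K$. This produces a configuration $h$ on the torus and a configuration $g$ on $\Lambda_0$. We have $\sigma=h^K$, where $h^K$ denotes $h$ with the projection of $K$ set to minus. Lemma 2.1 applies because $K$ is tame, and it gives
$$a(k)=\mathbb E\sum_Kf(h^K)^2.\tag{6}$$
Here $h\sim\pi$ and $g\sim\mu$ are independent, and $K$ ranges over the large tame patches of $(g,h)$ with $g=-$ and $|K|\le k$. From now on, "patch of $g$" means a patch of $(g,h)$ on which $g=-$.

The terms of (6) in which $g$ has a second large patch total at most $n^C\Delta$. Indeed, exchanging $K$ back leaves a large minus path in $\rho$, and $\rho$ is independent of $\sigma$.

*Running the planar chain.* Fix $h$ and the links. Let $\mathcal K$ be the set of $g$ all of whose large patches are tame and have at most $k$ sites. This set is increasing. Let $\mathcal U\subset\mathcal K$ consist of those $g$ with exactly one large patch $K$. Put $u(g)=f(h^K)$ on $\mathcal U$, and $u=0$ elsewhere.

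The dynamics for $g$, restricted to $\mathcal K$, dominates the unrestricted dynamics. By Theorem 2.1 it leaves $\mathcal U$ by time $2T$ with probability at least $1/2$, from any start. Its lowest Dirichlet eigenvalue on $\mathcal U$ is therefore at least $c/T$, and so
$$\sum_{g\in\mathcal U}\mu(g)u(g)^2\le CT\sum_{g\in\mathcal U}\ \sum_{g'\in\mathcal K}\min\{\mu(g),\mu(g')\}\,(u(g)-u(g'))^2,\tag{7}$$
where $g'$ differs from $g$ at a single site $v$. We average (7) over $h$ and the links. There are four kinds of terms on the right.

1. *$g'\in\mathcal U$.* The large patches of $g$ and $g'$ differ only within $B(v,s+1)$. So $|u(g)-u(g')|\le D_sf(h^K)$. Exchanging $K$ back bounds the total by $n^C\Delta$.

2. *$g'$ has no large patch.* Then $K\subset B(v,s+1)$, so $|u(g)|\le|f(h)|+D_sf(h^K)$. Since $g$ contains a large minus path and is independent of $h$, the total is at most $n^C\Delta$.

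3. *$g'<g$, and $g'$ has several large patches.* The new patch is separate from $K$, which is still a patch of $g'$. These terms were bounded after (6).

4. *$g'>g$, and $g'$ has several large patches.* Then $K$ has split. The large pieces $K_1,\dots,K_j$ all neighbor $v$, their union $K'$ is tame, and one of them has at most $k/2$ sites. We have $|u(g)|\le|f(h^{K'})|+D_sf(h^K)$. In the first term, exchange all the pieces back by Lemma 2.1. For each $v$ there are at most 16 families of patches neighboring $v$. The total is thus at most $n^C(a(k/2)+\Delta)$.

Together these give $a(k)\le Tn^C(a(k/2)+\Delta)$. Since $a(1)=0$, iterating $O(\log n)$ times yields
$$a(n^2)\le\exp(C\log^{12}n)\,\Delta.$$

*From patches to droplets.* Suppose $\sigma$ has a minus droplet of diameter greater than $s$. Lift it so that it contains a path from a site $v\in[1,n]^2$ to distance $s$. The lift is tame, and it contains every patch of $(\sigma,\rho)$ that meets it. The case in which one of these patches is large contributes at most $a(n^2)$.

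Otherwise, exchange all patches of diameter at most $s$ that meet $B(v,s)$. For each fixed $v$, Lemma 2.1 shows that this operation preserves the law of the pair. The resulting pair $(\sigma',\rho')$ has $|f(\sigma)|\le|f(\sigma')|+D_sf(\sigma)$, and $\rho'$ contains a minus $*$-path from $v$ to distance $s$. Summing over $v$, this case contributes at most $n^C\Delta$. The lemma now follows from (1). ∎

Now apply Section 2.2 on the torus, with
$$N=n,\qquad r=\log^{13}n,\qquad R=\log^{27}n.$$
Let $\Omega_+$ and $\Omega_-$ be the sets $\Omega(\zeta)$ for the two constant templates. They are disjoint, and $\theta$ exchanges them. They play the role of the even and odd crosses of [12]. Let $\Omega_{\mathcal F}$ be the complement of their union.

**LEMMA 3.3.** *Suppose the model is ordered. There is $M=\exp(C\log^{54}n)$ such that, for all $f$,*
$$\pi(f^2;\Omega_{\mathcal F})\le n^{-1}\pi(f^2)+M\mathcal E(f),\qquad \operatorname{Var}_\pi(f\mid\Omega_\pm)\le M\mathcal E(f).$$

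*Proof.* Call an event $A$ *negligible* if, for all $f$,
$$\pi(f^2;A)\le e^{-cr}\pi(f^2)+e^{CR^2}\mathcal E(f).$$
By Lemma 3.2, $\mathcal D_r$ is negligible.

The event $\mathcal P$ of having a pinch is also negligible. Lemma 2.4 and finite energy give
$$\pi(f^2;\mathcal P)\le n^Ce^{Cr^2}\pi(f^2;\mathcal D_{R/4})+2\pi\big((D_rf)^2\big).$$
Now apply Lemma 3.2 with $s=R/4$, and note that $r^2=o(R)$.

Let $\sigma\in\Omega_{\mathcal F}$ lie outside $\mathcal D_r\cup\mathcal P$. Erase its contractible fault lines by repainting their interiors. This gives a template $\zeta$ with $\sigma\in\Omega(\zeta)$. The template is thin and not constant. Its fault lines are non-contractible, and by parity there are at least two of them.

Choose one of them, $\gamma$, and choose $e\in\{(2,0),(0,2)\}$ not parallel to its winding vector. The translates of $\gamma$ by multiples of $e$ come within distance 2 of every point of the torus. Slide $\gamma$ for as long as the result is thin. After at most $n$ slides we stop at a thin template $\zeta^*$ that has two fault lines within distance $10r+2$ of each other. Thus $\Omega(\zeta^*)\subset\mathcal P$.

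Distinct thin templates have disjoint sets $\Omega(\zeta)$, and each $\zeta^*$ arises from at most $n^C$ templates $\zeta$. So Lemma 2.5 and (1) show that the remaining part of $\Omega_{\mathcal F}$ is negligible. This proves the first inequality. Taking $f=1$ gives $\pi(\Omega_\pm)\ge1/3$.

For the second inequality, take independent $\sigma,\tau\sim\pi$ and number the sites. Let $\sigma^{(k)}$ be the first configuration after exchanging the patches whose least site is at most $k$. By Lemma 2.1, $\sigma^{(k)}\sim\pi$. Also $\sigma^{(0)}=\sigma$ and $\sigma^{(n^2)}=\tau$.

If $\sigma$ and $\tau$ both lie in $\Omega_+$, each patch lies in a minus cluster of one of them, and so has diameter at most $r$. Therefore
$$2\pi(\Omega_+)^2\operatorname{Var}_\pi(f\mid\Omega_+)\le\mathbb E\Big(\sum_{k<n^2}D_rf(\sigma^{(k)})\Big)^2\le n^4\,\pi\big((D_rf)^2\big).$$
Now apply (1). The same argument works for $\Omega_-$. ∎

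**THEOREM 3.1.** *Fix $\lambda>0$ and $0\le b<1$. For all sufficiently large even $n$, Glauber dynamics on the $n\times n$ torus satisfies*
$$1-\kappa_2\ge\exp(-\log^{55}n).$$
*Moreover, either $1-\kappa_1$ satisfies the same bound, or $\kappa_1$ is simple and its eigenfunction $\varphi$ satisfies $\varphi\circ\theta=-\varphi$.*

*Proof.* If the model is not ordered, Lemma 3.1 gives the bound for $\kappa_1$, and hence for $\kappa_2$.

If it is ordered, Lemma 3.3 shows that every $f$ with mean zero on both $\Omega_+$ and $\Omega_-$ satisfies
$$\pi(f^2)\le4M\mathcal E(f).\tag{8}$$
These functions form a subspace of codimension two. The Courant–Fischer theorem then gives $1-\kappa_2\ge1/(4Mn^2)$.

Suppose that $1-\kappa_1<\exp(-\log^{55}n)$. Then $\kappa_1$ is simple, and so $\varphi\circ\theta=\pm\varphi$. If the sign were plus, $\varphi$ would have the same mean $a$ on $\Omega_+$ and on $\Omega_-$. Applying (8) to $\varphi-a$ would then give $1-\kappa_1\ge1/(4Mn^2)$, a contradiction. ∎

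**COROLLARY 3.1.** *Fix $\lambda>0$ and $0\le b<1$. Let $n$ be even and sufficiently large, let $0<\varepsilon\le1/2$, and let $t\ge\exp(\log^{56}n)\log(1/\varepsilon)$.*

1. *From any legal start, run Glauber dynamics on the $n\times n$ torus for $t$ steps, and then apply $\theta$ with probability $1/2$. The result is within $\varepsilon$ of $\pi$ in total variation.*
2. *If the initial distribution is invariant under $\theta$, no final translation is needed. This covers the hard-core model started from the empty set, at every fixed fugacity. It also covers the Ising antiferromagnet in any fixed field and the zero-field ferromagnet, started from uniformly random spins, at every fixed positive temperature.*

*Proof.* Since $\theta$ commutes with $P$, the final translation amounts to replacing the initial distribution $\nu$ by $(\nu+\theta\nu)/2$. If the exceptional eigenfunction $\varphi$ exists, it has mean zero under this distribution. By Theorem 3.1, the distance from $\pi$ after $t$ steps is therefore at most
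$$\pi_{\min}^{-1/2}\exp\big(-t\,e^{-\log^{55}n}\big).$$
Finally, $\pi_{\min}\ge e^{-Cn^2}$. ∎

**Remark:** The eigenvalue $\kappa_2$ in Theorem 3.1 cannot be replaced by $\kappa_1$, since $1-\kappa_1$ is exponentially small when $b=0$ and $\lambda>5.3646$ [3]. Both results also hold for the lazy Metropolis chain of [12]. That chain commutes with $\theta$, has nonnegative spectrum, and has a Dirichlet form within a constant factor of the one used here.
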